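\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}

\title{Block Hankel total least squares: a sharp rank factor of three for polynomial error loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated total least squares replaces the data matrix $C$ by its truncated singular value decomposition $C_{(k)}$. In multichannel linear prediction $C$ is block Hankel, and truncation destroys this structure. We determine how much additional rank is needed to keep it at a polynomial loss in the error. Let $C$ be any complex block Hankel matrix with $n$ block rows, $n$ block columns and arbitrary block size. We construct a block Hankel matrix of rank at most $3k$ within $O(k^2n^{5/2})\|C-C_{(k)}\|_F$ of $C$. The factor three is optimal. For every $\delta\in(0,1)$, all large $k$ and all $n\ge 2k$, there is an example, with block size depending only on $\delta$, in which rank $(3-\delta)k$ loses a factor exponential in $k$. We also show that rank $6k$ suffices for spectral error $17\sigma_{k+1}(C)$. The upper bounds need no positivity, singular value gap or frequency separation.
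{\small
\begin{description}
\item[{\bf Keywords:}] Structured total least squares, block Hankel matrix, linear prediction, Adamjan--Arov--Krein theorem, Loewner matrix
\end{description}}
\end{abstract}

\section{Introduction}
Let $h_0,\dots,h_{2n-2}\in\CC^{p\times q}$ be noisy samples of a multichannel signal, for instance the impulse response of a system with $q$ inputs and $p$ outputs. Predicting each sample from the preceding ones gives a system $AX\approx B$ with augmented matrix
\begin{equation}\label{eq:C}
C=[A,\,B]=(h_{i+j})_{i,j=0}^{n-1}\in\CC^{np\times nq}.
\end{equation}
Truncated total least squares (TTLS) \cite{VHV91,FGHO97} replaces $C$ by its best rank-$k$ approximation $C_{(k)}$ and solves the corrected system. Zuo, Wei and Xiang \cite{ZWX22} accelerate this step by quantum-inspired sampling and apply it to Prony's problem. However, $C_{(k)}$ is usually not Hankel, so it is not the prediction matrix of any signal. Structured total least squares \cite{MVH07} requires the corrected matrix to have the form \eqref{eq:C}. This raises a question that underlies the use of TTLS on such data. If the TTLS correction is small, is there a nearby signal whose prediction matrix has low rank, and how low?

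For infinite Hankel operators the answer is the theorem of Adamjan, Arov and Krein (AAK) \cite{AAK71}: a Hankel operator of rank at most $k$ attains the spectral error $\sigma_{k+1}$. The same holds for block Hankel operators \cite{BH83,G84}. For finite scalar matrices, Beylkin and Monz\'on \cite{BM05} observed similar behavior numerically, and exact results are available for rank one \cite{KPP21} and for the distance to singularity \cite{R03}.

The closest quantitative result is due to Kapralov, Lawrence, Makarov, Musco and Sheth \cite{KLMMS23}. They show that a positive semidefinite scalar Toeplitz matrix $T$ has a Toeplitz approximation of rank $\widetilde O(k\epsilon^{-1}\log(1/\delta))$ and error $(1+\epsilon)\|T-T_{(k)}\|_F+\delta\|T\|_F$. Kapralov, Musco and Sheth \cite{KMS25} approximate positive semidefinite Hankel matrices $H$ to error $\epsilon\|H\|$ by Hankel matrices of rank $O(\log n\log(1/\epsilon))$. We know of no published bound of this kind for general finite block Hankel matrices.

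We answer the question for all matrices \eqref{eq:C}. The answer differs from the infinite case.
\begin{enumerate}
\item Rank $3k$ suffices for an error of $O(k^2n^{5/2})\|C-C_{(k)}\|_F$, for all $p,q$ (Theorem~\ref{thm:three}).
\item Rank $6k$ suffices for spectral error $17\sigma_{k+1}(C)$, for all $n,p,q$ (Theorem~\ref{thm:six}).
\item For every $\delta\in(0,1)$, all large $k$ and all $n\ge2k$, rank $(3-\delta)k$ can force an error of $e^{ck}\|C-C_{(k)}\|_F$. Here $c>0$, $p$ and $q$ depend only on $\delta$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus three is the smallest rank factor that gives a polynomial loss for every block size. In particular, the singular values of finite multichannel data can understate the required model rank by a factor arbitrarily close to three.

Section~\ref{sec:model} rewrites the data in Loewner form. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:analysis} proves the two upper bounds. Section~\ref{sec:examples} constructs the examples for the lower bound, and Section~\ref{sec:concl} concludes.

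Throughout, $n\ge2$, $k\ge1$, and \emph{block Hankel} means of the form \eqref{eq:C} over $\CC$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The norm of a scalar or vector Laurent polynomial is the Euclidean norm of its coefficients. Integrals over the unit circle use normalized arc length.

\section{Data model and Loewner structure}\label{sec:model}
We use the classical correspondence between Hankel and Loewner matrices \cite{F84}. Let $x_1,\dots,x_n$ be the $n$th roots of unity, called \emph{nodes}. A matrix $L$ with $p\times q$ blocks is a \emph{Loewner matrix with values} $\phi_1,\dots,\phi_n\in\CC^{p\times q}$ if
\[
L_{il}=\frac{\phi_i-\phi_l}{x_i-x_l}\qquad(i\ne l).
\]
Its diagonal blocks are arbitrary. The one with zero diagonal blocks is denoted by $\mathcal L(\phi)$.

\begin{Lemma}\label{lem:loewner}
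There is a unitary $U\in\CC^{n\times n}$ such that $C\mapsto(U\otimes I_p)^TC(U\otimes I_q)$ maps the block Hankel matrices onto the Loewner matrices. Moreover,
\begin{equation}\label{eq:Lnorm}
\|\mathcal L(\phi)\|_F\le n\Big(\sum_i\|\phi_i\|_F^2\Big)^{1/2}.
\end{equation}
\end{Lemma}
\begin{proof}
The polynomials $e_i(z)=(z^n-1)/(\sqrt n\,(z-x_i))$ are orthonormal. Let their coefficient vectors be the columns of $U$. Define a linear map $\ell$ by $\ell(z^t)=h_t$, with $h_{2n-1}=0$. The transformed matrix has blocks $\ell(e_ie_l)$. By partial fractions it is a Loewner matrix with values $\phi_i=\ell\big((z^n-1)^2/(n(z-x_i))\big)$. The map is injective. Adding a constant to all values does not change a Loewner matrix, so the Loewner matrices have dimension at most $(2n-1)pq$, and the map is onto. Finally, \eqref{eq:Lnorm} follows from $\sum_{l\ne i}|x_i-x_l|^{-2}=(n^2-1)/12$.
\end{proof}

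\begin{Lemma}[\cite{ZO18}]\label{lem:cross}
If $\rank L\ge k$, there are sets $I$ of $k$ rows and $J$ of $k$ columns, with complements $I'$ and $J'$, such that $P=L_{IJ}$ is invertible and the Schur complement $S=L_{I'J'}-L_{I'J}P^{-1}L_{IJ'}$ satisfies
\[
\|S\|_F\le(k+1)\|L-L_{(k)}\|_F.
\]
\end{Lemma}
\begin{proof}
Choose $(I,J)$ with probability proportional to $|\det L_{IJ}|^2$. Each entry of $S$ is, up to sign, a minor of order $k+1$ divided by $\det P$. Let $s_j$ be the $j$th elementary symmetric function of the squared singular values of $L$. The Cauchy--Binet formula gives $\mathbb E\|S\|_F^2\le(k+1)^2s_{k+1}/s_k\le(k+1)^2\sum_{j>k}\sigma_j^2$.
\end{proof}

Now let $L$ be a Loewner matrix with an invertible pivot block $P=L_{IJ}$. A row or column index is a pair consisting of a node and a channel. Let $I_i$ and $J_i$ be the channels of the pivot rows and pivot columns at node $x_i$. Define $G$ by its block rows and $K$ by its block columns,
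\[
G_i=[\phi_i,\,-I_p],\qquad K_l=\begin{bmatrix}I_q\\ \phi_l\end{bmatrix},\qquad\text{so that}\qquad G_iK_l=(x_i-x_l)L_{il}\quad\text{for all } i,l.
\]
Here $I_p$ and $I_q$ are identity matrices. Let $G_I$ and $K_J$ consist of the pivot rows of $G$ and the pivot columns of $K$. Let $X_I$ and $X_J$ be the diagonal matrices of their nodes. Then
\begin{equation}\label{eq:disp}
X_IP-PX_J=G_IK_J.
\end{equation}

A pair of row vectors $(g,w)$, of lengths $p+q$ and $k$, is an \emph{admissible row at $x$} if $w(x-X_J)=gK_J$. A pair of column vectors $(\kappa,v)$ is an \emph{admissible column at $y$} if $(X_I-y)v=G_I\kappa$. Their \emph{residuals} are
\[
\res(g,w)=g-wP^{-1}G_I,\qquad\res(\kappa,v)=\kappa-K_JP^{-1}v.
\]
Each row $\rho\in I'$ gives an admissible row $(G_\rho,L_{\rho J})$ at its node. Each column $\gamma\in J'$ gives an admissible column $(K_\gamma,L_{I\gamma})$. Collect their residuals as the rows of $R$ and the columns of $Q$. Let $R_i$ and $Q_i$ be the parts belonging to node $x_i$.

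\begin{Lemma}\label{lem:res}
\begin{enumerate}
\item[(a)] For an admissible row at $x$ and an admissible column at $y$,
\begin{equation}\label{eq:pair}
\res(g,w)\res(\kappa,v)=g\kappa-(x-y)wP^{-1}v.
\end{equation}
In particular, $(RQ)_{\rho\gamma}=(x-y)S_{\rho\gamma}$ if $\rho$ and $\gamma$ have nodes $x$ and $y$.
\item[(b)] Suppose that an admissible row $(g,w)$ at $x_i$ has zero residual, and that the last $p$ entries of $g$ vanish in the channels $I_i$. Then $(g,w)=0$.
\item[(c)] Let $Y_i$ consist of the columns of $K_JP^{-1}$ indexed by the pivot rows at $x_i$. Then $Y_i$ has full column rank $|I_i|$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) By admissibility and \eqref{eq:disp}, the product equals
\[
g\kappa-w(x-X_J)P^{-1}v-wP^{-1}(X_I-y)v+w(P^{-1}X_I-X_JP^{-1})v,
\]
which simplifies to \eqref{eq:pair}. For the last claim use $G_\rho K_\gamma=(x-y)L_{\rho\gamma}$.

(b) Put $u=wP^{-1}$, so that $g=uG_I$. Then $w(x_i-X_J)=uG_IK_J=uX_IP-wX_J$, and hence $x_iu=uX_I$. So $u$ is supported on the pivot rows at $x_i$. Its entries there are the negatives of the entries of $g$ assumed to vanish. Thus $u=0$.

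(c) Let $v$ be supported on the pivot rows at $x_i$, put $u=P^{-1}v$, and suppose $K_Ju=0$. Applying \eqref{eq:disp} to $u$ gives $X_Ju=x_iu$, so $u$ is supported on the pivot columns at $x_i$. These columns of $K$ are independent, so $u=0$.
\end{proof}

A \emph{correction at $x_i$} is an admissible row at $x_i$ of the form $([e,0],w)$, where $e$ has length $q$. Admissibility forces $e$ to vanish in the channels $J_i$. It determines the entries of $w$ at the other nodes and leaves its $|J_i|$ entries at $x_i$ free. The corrections therefore form a space of dimension $q$. By Lemma~\ref{lem:res}(b), so do their residuals. We call this space of residuals $\mathcal Z_i$.

\section{Structure-preserving algorithm}\label{sec:alg}
By Lemma~\ref{lem:res}(a), the Schur complement is block diagonal when $RQ=0$. We achieve this by choosing a random subspace of dimension $q$, making every row residual annihilate it, and moving every column residual into it. This changes the values only slightly. It may change the diagonal blocks greatly, and a second step restores them at the price of rank $2k$.

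\begin{algorithm}[H]
\caption{Correction of the values.}\label{alg:values}
\begin{algorithmic}[1]
\REQUIRE A Loewner matrix $L$ with values $\phi$ and $\tau=\|L-L_{(k)}\|_F>0$.
\ENSURE A Loewner matrix $L'$ of rank $k$ with values $\phi-E$.
\STATE Choose $I,J$ as in Lemma~\ref{lem:cross} and form $R,Q$. Put $d=p+q$.
\STATE Put $W=(QQ^*+\epsilon^2I_d)^{1/2}$, where $\epsilon>0$ and $\epsilon\|R\|_F\le(k+1)\tau$.
\STATE For each $i$, choose $Z_i\in\CC^{q\times d}$ with row space $\mathcal Z_i$ such that $Z_iW$ has orthonormal rows.
\STATE\label{st:draw} Draw a standard complex Gaussian $\Gamma\in\CC^{d\times q}$ and put $\Xi=W\Gamma$. Repeat until $\|\Gamma\|_2\le12\sqrt d$ and, for all $i$, $\|(Z_i\Xi)^{-1}\|_2\le2\sqrt{nq}$ and $[\Xi,Y_i]$ has full column rank.
\STATE\label{st:rows} For each $\rho\in I'$, with node $x_i$, find the correction $([e_\rho,0],w_\rho)$ whose residual is $R_\rho\Xi(Z_i\Xi)^{-1}Z_i$. Let $E_i\in\CC^{p\times q}$ have these $e_\rho$ as rows, and zero rows in the channels $I_i$.
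\STATE\label{st:diag} Give $L'$ the values $\phi-E$. Choose its diagonal blocks so that, successively, $L'_{IJ}=P$, $L'_{\rho J}=L_{\rho J}-w_\rho$ for $\rho\in I'$, all column residuals lie in the range of $\Xi$, and the Schur complement is zero.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Block Hankel approximation of rank at most $3k$.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A block Hankel matrix $C$ and an integer $k$.
\ENSURE A block Hankel matrix $\hat C$.
\STATE\label{st:compress} Let $\mathcal P\subseteq\CC^p$ be spanned by the blocks of the top $k$ left singular vectors of $C$. Define $\mathcal Q\subseteq\CC^q$ from the right singular vectors. Compress each $h_t$ orthogonally to a map $\mathcal Q\to\mathcal P$.
\STATE Form the Loewner matrix $L$ of the compressed data. If $\rank L\le k$, put $\hat L=L$ and go to step~\ref{st:back}.
\STATE Compute $L'$ and $E$ by Algorithm~\ref{alg:values}. Form the block diagonal matrix $D=L-L'-\mathcal L(E)$.
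\STATE Put $\hat L=L'+D_{(2k)}$, where the truncation is computed from the SVDs of the diagonal blocks.
\STATE\label{st:back} Transform $\hat L$ back by Lemma~\ref{lem:loewner} and embed it in the original channels.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The inheritance of displacement structure by Schur complements is classical \cite{GKO95}. So is the description of tangential rational interpolants by a Loewner pivot and a free parameter, here the range of $\Xi$ \cite{ABKW90,MA07}. What we add is a choice of this parameter whose error bound involves no norm of $P^{-1}$, $L$ or $\phi$.
\end{remark}

\section{Algorithm analysis}\label{sec:analysis}
\subsection{Error estimates at rank $3k$}
\begin{Lemma}\label{lem:values}
Each draw in Algorithm~\ref{alg:values} succeeds with probability at least $1/2$, and step~\ref{st:diag} can be carried out. The output satisfies $\rank L'=k$ and
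\[
\Big(\sum_i\|E_i\|_F^2\Big)^{1/2}\le72\,d(k+1)\sqrt n\,\tau.
\]
\end{Lemma}
\begin{proof}
\emph{The draw.} The standard bound for real Gaussian matrices, applied to the real and imaginary parts, gives $\mathbb E\|\Gamma\|_2\le3\sqrt d$. So the first condition fails with probability at most $1/4$. Each $Z_i\Xi=(Z_iW)\Gamma$ is a $q\times q$ standard complex Gaussian matrix, and hence $\Pr(\sigma_q(Z_i\Xi)<t)=1-e^{-qt^2}\le qt^2$ \cite{E88}. The second condition therefore fails for some $i$ with probability at most $1/4$. The third holds almost surely, by Lemma~\ref{lem:res}(c) and $q+|I_i|\le d$.

\emph{Size of the correction.} Apply \eqref{eq:pair} to the correction $([e_\rho,0],w_\rho)$ and a column $\gamma\in J'$ at the same node. The right side is the entry of $e_\rho$ in the channel of $\gamma$. Now $E_i$ vanishes in the rows $I_i$ and in the columns $J_i$, so its remaining submatrix is
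\[
R_i\Xi(Z_i\Xi)^{-1}Z_iQ_i=(R_iW)\,\Gamma(Z_i\Xi)^{-1}(Z_iW)(W^{-1}Q_i).
\]
The last two factors have spectral norm at most one. Hence $\|E_i\|_F\le24d\sqrt n\,\|R_iW\|_F$. Lemma~\ref{lem:res}(a) gives $\|RQ\|_F\le2\|S\|_F$, and so
\[
\|RW\|_F^2=\|RQ\|_F^2+\epsilon^2\|R\|_F^2\le5(k+1)^2\tau^2.
\]
This proves the estimate.

\emph{The rank.} We use primes for quantities formed from $L'$. Because $E_i$ vanishes in the pivot channels, $G'_I=G_I$ and $K'_J=K_J$. The entries of $L'$ whose row and column have the same node are free, and we fix them in four stages.

On $I\times J$ we copy them from $L$. The other entries there are unchanged, so $L'_{IJ}=P$. Admissibility and residuals now have the same meaning for $L'$ as for $L$.

For $\rho\in I'$, the pair $(G'_\rho,L_{\rho J}-w_\rho)$ is a difference of admissible rows, hence admissible. So $L_{\rho J}-w_\rho$ agrees with $L'_{\rho J}$ at all other nodes. We choose the free entries on $I'\times J$ to make the two equal. Step~\ref{st:rows} then gives $R'\Xi=0$.

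By Lemma~\ref{lem:res}(b), the $p-|I_i|$ rows of $R'_i$ are independent, so $\dim\ker R'_i=q+|I_i|$. This kernel contains the range of $\Xi$. By \eqref{eq:pair} it contains the columns of $Q'_i$, since $G'_iK'_i=0$. It also contains the columns of $Y_i$, which are residuals of admissible columns $(0,v)$ at $x_i$. Step~\ref{st:draw} and a dimension count give
\[
\operatorname{range}Q'_i\subseteq\ker R'_i=\operatorname{range}\Xi\oplus\operatorname{range}Y_i.
\]
The free entries on $I\times J'$ change each column of $Q'_i$ by an arbitrary element of the range of $Y_i$. We choose them so that all columns of $Q'$ lie in the range of $\Xi$.

Now $R'Q'=0$. By Lemma~\ref{lem:res}(a), $S'$ vanishes between different nodes. The free entries on $I'\times J'$ remove its remaining entries. Hence $S'=0$ and $\rank L'=k$.
\end{proof}

\begin{Theorem}\label{thm:three}
Let $C$ be block Hankel as in \eqref{eq:C}, and put $d=\min(p,nk)+\min(q,nk)\le2nk$. Algorithm~\ref{alg:main} returns a block Hankel matrix $\hat C$ with $\rank\hat C\le3k$ and
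\begin{align*}
\|C-\hat C\|_F&\le150\,d\,(k+1)\,n^{3/2}\,\|C-C_{(k)}\|_F,\\
\|C-\hat C\|_2&\le150\,d^{3/2}(k+1)\,n^{2}\,\sigma_{k+1}(C).
\end{align*}
\end{Theorem}
\begin{proof}
Let $C^\circ$ be the compressed matrix of step~\ref{st:compress}, viewed in the original channels. It is block Hankel, and $\dim\mathcal P+\dim\mathcal Q\le d$. The compression is an orthogonal projection for the Frobenius inner product and a contraction for the spectral norm, and it fixes $C_{(k)}$. Hence $\|C-C^\circ\|_F\le\|C-C_{(k)}\|_F$ and $\|C-C^\circ\|_2\le2\sigma_{k+1}(C)$. For the same reason,
\[
\tau=\|L-L_{(k)}\|_F\le\|C^\circ-C_{(k)}\|_F\le\min\big\{\|C-C_{(k)}\|_F,\ \sqrt{nd}\,\sigma_{k+1}(C)\big\}.
\]
If $\tau=0$ we are done.

Otherwise $L_{(k)}-L'$ has rank at most $2k$, and it differs from $D$ by $L-L_{(k)}-\mathcal L(E)$. Thus $\|D-D_{(2k)}\|_F\le\tau+\|\mathcal L(E)\|_F$. Since $D_{(2k)}$ is block diagonal, $\hat L$ is a Loewner matrix of rank at most $3k$. By \eqref{eq:Lnorm} and Lemma~\ref{lem:values},
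\[
\|L-\hat L\|_F\le\tau+2\|\mathcal L(E)\|_F\le145\,d(k+1)n^{3/2}\tau.
\]
Both estimates follow from Lemma~\ref{lem:loewner} and the triangle inequality.
\end{proof}

The algorithm uses one pivot selection, at most two Gaussian draws on average, and $O(n)$ SVDs and linear solves of order at most $n\max(p,q)$. Cortinovis and Kressner \cite{CK20} turn the averaging in Lemma~\ref{lem:cross} into a polynomial-time selection. These statements concern exact arithmetic.

\subsection{A constant error factor at rank $6k$}
A different construction removes the polynomial loss. Call a space $\cM$ of vector Laurent polynomials \emph{invariant} if $z\cM=\cM$. Write $\cM_{[a,b]}$ for its elements with exponents in $[a,b]$. The next lemma is a finite-dimensional form of the Krein--Langer extension argument \cite{KL77} and Pontryagin's invariant subspace theorem \cite{P44}.

\begin{Lemma}\label{lem:KL}
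Let $\cM$ be invariant, let $V=\cM_{[0,b]}$, and let $\cM^\circ$ be the span of all shifts of $V$. Let $\Omega$ be a nondegenerate Hermitian form on $V$ with $\kappa$ negative eigenvalues, such that $\Omega(zu,zv)=\Omega(u,v)$ on $\cM_{[0,b-1]}$. Then $\Omega$ extends to a shift-invariant Hermitian form on $\cM^\circ$ that is nonnegative on an invariant subspace of codimension $\kappa$.
\end{Lemma}
\begin{proof}
The shift is an $\Omega$-isometry from $\cM_{[0,b-1]}$ onto $\cM_{[1,b]}$. By Witt's theorem it extends to an $\Omega$-unitary operator $U$ on $V$. Define $\pi:\cM^\circ\to V$ by $\pi(\sum_az^av_a)=\sum_aU^av_a$, where $v_a\in V$.

To see that $\pi$ is well defined, suppose $\sum_az^av_a=0$, and let $a$ be the lowest index. Then $v_a$ has zero constant term, so $v_a=zv'=Uv'$ with $v'\in\cM_{[0,b-1]}$. Deleting $v_a$ and adding $v'$ to $v_{a+1}$ changes neither sum. Repeating this leaves a single term, which is zero.

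The map $\pi$ is the identity on $V$, and $\Omega(\pi u,\pi v)$ is the required extension. The maximal nonnegative subspaces of $V$ have codimension $\kappa$. They are the graphs of the contractions from a positive part of $V$ to its negative part. These contractions form a compact convex set on which $U$ acts continuously. By Brouwer's theorem $U$ fixes one such subspace. Take its preimage under $\pi$.
\end{proof}

Reversing the block columns of $C$ gives a block Toeplitz matrix $T$ with the same singular values. We identify its arguments with polynomials of degree below $n$, and put $\theta(u,v)=\langle Tu,v\rangle$.

\begin{Lemma}\label{lem:modules}
Let $s>\sigma_{k+1}(T)$. Then $\theta$ has a shift-invariant extension to Laurent polynomials, and there are invariant spaces $\cU,\cV$ with the following properties.
\begin{enumerate}
\item[(a)] $\cU_{[0,n-1]}$ and $\cV_{[0,n-1]}$ have codimension at most $3k$ in $\CC^{nq}$ and $\CC^{np}$.
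\item[(b)] $|\theta(u,v)|\le3s\|u\|\|v\|$ whenever each of $u\in\cU$ and $v\in\cV$ is supported on at most $3n$ consecutive exponents.
\end{enumerate}
\end{Lemma}
\begin{proof}
Choose $s_0\in(\sigma_{k+1},s)$ that is not a singular value of $T$. The form $s_0\|u\|^2+s_0\|v\|^2+2\operatorname{Re}\theta(u,v)$ on pairs $(u,v)$ is nondegenerate and shift-invariant, and has at most $k$ negative eigenvalues. Lemma~\ref{lem:KL} extends it to a form
\[
\Omega_1(u)+\Omega_2(v)+2\operatorname{Re}\theta(u,v)
\]
that is nonnegative on an invariant space $\mathcal N$ of codimension at most $k$. Put $\cU^0=\{u:(u,0)\in\mathcal N\}$ and $\cV^0=\{v:(0,v)\in\mathcal N\}$. Each has codimension at most $k$. On these spaces $\Omega_1,\Omega_2\ge0$ and $|\theta(u,v)|^2\le\Omega_1(u)\Omega_2(v)$.

Let $k_1$ and $k_3$ be the codimensions of $\cU^0_{[0,n-1]}$ and $V=\cU^0_{[0,3n-1]}$ among all polynomials with the respective exponents. Then $k_1\le k_3\le k$. The sum of the three spaces $z^{jn}\cU^0_{[0,n-1]}$, $j=0,1,2$, has codimension $3k_1-k_3\le2k$ in $V$. On each summand $\Omega_1(u)=s_0\|u\|^2$. Since $\Omega_1\ge0$, on the sum we have $\Omega_1(u)\le3s_0\|u\|^2$.

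Choose $s_1\in(s_0,s)$ so that $3s_1\|u\|^2-\Omega_1(u)$ is nondegenerate on $V$. It has at most $2k$ negative eigenvalues. A second use of Lemma~\ref{lem:KL} gives an invariant $\cU\subseteq\cU^0$ that satisfies (a), with $\Omega_1(u)\le3s\|u\|^2$ on $\cU_{[0,3n-1]}$ and hence on all its shifts. Constructing $\cV$ in the same way gives (b).
\end{proof}

We next represent $\theta$ on these spaces by a bounded symbol. For $k=0$ this is a finite form of Nehari's theorem; compare \cite{BT01}. The proof averages the Christoffel--Darboux identity over the degree.

\begin{Lemma}\label{lem:symbol}
In the setting of Lemma~\ref{lem:modules}, there is a $p\times q$ matrix function $\psi$ on the unit circle with $\sup\|\psi\|_2\le(9+3\sqrt6)s$ and
\[
\theta(u,v)=\int v^*\psi u\qquad\text{for all }u\in\cU_{[0,n-1]},\ v\in\cV_{[0,n-1]}.
\]
\end{Lemma}
\begin{proof}
Fix $j$ with $2n-1\le j\le3n-2$. Let $\alpha_j$ and $\beta_j$ be orthonormal bases of $\cU_{[0,j]}\ominus\cU_{[1,j]}$ and $\cU_{[0,j]}\ominus\cU_{[0,j-1]}$. Let $\Pi_a$ be the orthogonal projector onto $\cU_{[a,a+j-1]}$. Then $\Pi_a-\Pi_{a+1}$ is the projector onto the span of $z^a\alpha_j$ minus the projector onto the span of $z^a\beta_j$. Since $\Pi_0u=u$ and $\Pi_nu=0$, summing over $0\le a<n$ gives
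\[
u=\sum_{\gamma\in\alpha_j}w_\gamma\gamma-\sum_{\gamma\in\beta_j}w_\gamma\gamma,\qquad w_\gamma=\sum_{a=0}^{n-1}\langle u,z^a\gamma\rangle z^a.
\]
By shift invariance, with conjugation taken on the unit circle,
\begin{equation}\label{eq:CD}
\theta(u,v)=\sum_{\gamma\in\alpha_j}\theta(z^{-j}\gamma,\,z^{-j}\bar w_\gamma v)-\sum_{\gamma\in\beta_j}\theta(\gamma,\,\bar w_\gamma v).
\end{equation}

The numbers $\langle u,z^a\gamma\rangle$ are the Fourier coefficients of $\gamma^*u$. They vanish for $a\ge n$ because the supports are disjoint. They vanish for $n-j\le a<0$ because then $u\in\cU_{[a+1,a+j-1]}$. Therefore
\begin{equation}\label{eq:gap}
vu^*\gamma=\bar w_\gamma v+(\text{terms with exponents at least }j+1-n),
\end{equation}
where $\bar w_\gamma v\in\cV_{[1-n,n-1]}$ and $j+1-n\ge n$.

By Lemma~\ref{lem:modules}(b), $\theta$ is represented by operators of norm at most $3s$,
\[
T_\alpha:\cU_{[2-3n,0]}\to\cV_{[3-4n,-n]},\qquad T_\beta:\cU_{[0,3n-2]}\to\cV_{[1-n,n-1]}.
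\]
The arguments in the two sums of \eqref{eq:CD} lie in these spaces. The remainder in \eqref{eq:gap} is orthogonal to the range of $T_\beta$. After multiplication by $z^{-j}$ its exponents are at least $1-n$, so it is then orthogonal to the range of $T_\alpha$. Writing $\tilde\gamma=z^{-j}\gamma$, we obtain
\[
\theta(u,v)=\sum_{\gamma\in\alpha_j}\langle T_\alpha\tilde\gamma,vu^*\tilde\gamma\rangle-\sum_{\gamma\in\beta_j}\langle T_\beta\gamma,vu^*\gamma\rangle.
\]
Averaging over the $n$ values of $j$ gives the representation, with
\[
\psi(z)=\frac1n\sum_j\sum_{\gamma\in\alpha_j}(T_\alpha\tilde\gamma)(z)\,\tilde\gamma(z)^*-\frac1n\sum_j\sum_{\gamma\in\beta_j}(T_\beta\gamma)(z)\,\gamma(z)^*.
\]

The union of the $\beta_j$ is orthonormal, because these bases belong to successive orthogonal differences of the spaces $\cU_{[0,j]}$. The same holds for the union of the $z^{-j}\alpha_j$, using the spaces $\cU_{[-j,0]}$. Each double sum is thus a product of evaluation at $z$, the operator $T_\alpha$ or $T_\beta$, an orthogonal projector, and the adjoint of evaluation at $z$. Evaluation on $N$ consecutive exponents has norm at most $\sqrt N$. The two double sums therefore have norms at most $9ns$ and $3\sqrt6\,ns$.
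\end{proof}

\begin{Theorem}\label{thm:six}
For every block Hankel matrix $C$ as in \eqref{eq:C}, there are block Hankel matrices $\hat C$ and $\tilde C$ such that
\begin{align*}
\rank\hat C&\le6k,&\|C-\hat C\|_2&\le17\,\sigma_{k+1}(C),\\
\rank\tilde C&\le12k,&\|C-\tilde C\|_F&\le64\,\|C-C_{(k)}\|_F.
\end{align*}
\end{Theorem}
\begin{proof}
If $\sigma_{k+1}=0$, take $C$ itself. Otherwise choose $s>\sigma_{k+1}$ with $(9+3\sqrt6)s\le17\sigma_{k+1}$. Let $T_\psi$ be the block Toeplitz matrix of the form $\int v^*\psi u$ on polynomials of degree below $n$. Its norm is at most $17\sigma_{k+1}$. The form of $T-T_\psi$ vanishes on a product of two subspaces of codimension at most $3k$, so $\rank(T-T_\psi)\le6k$. Reversing its block columns gives $\hat C$.

Let $\tilde C$ be the matrix obtained with $2k$ in place of $k$. Weyl's inequality gives $\sigma_{i+12k}(C-\tilde C)\le\sigma_i(C)$. Since $k\sigma_{2k+1}^2\le\sum_{k<i\le2k}\sigma_i^2$, we get
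\[
\|C-\tilde C\|_F^2\le14k\cdot17^2\sigma_{2k+1}^2+\sum_{i>2k}\sigma_i^2\le64^2\sum_{i>k}\sigma_i^2.\qedhere
\]
\end{proof}

\section{Worst-case examples}\label{sec:examples}
We now show that the factor three cannot be lowered. In the example, a strong signal of rank at most $k$ conceals two weak signals, one through its outputs and one through its inputs. Together the weak signals need rank almost $4k$, and the strong signal can account for at most $k$ of it. The concealment rests on a standard fact: a band-limited function is small where its zeros exceed the Nyquist density.

\begin{Lemma}\label{lem:zeros}
For every integer $m\ge2$ there is an integer $\Lambda\ge1$ with the following property. Let $T>0$, and let $u$ be a scalar polynomial of degree below $n$. Suppose that $w\mapsto u(e^{2\pi iw/n})$ has at least $(1+1/m)T$ zeros in each of $2\Lambda+1$ consecutive half-open real intervals of length $T$. Then $|u(e^{2\pi iw/n})|\le e^{-T}\sqrt n\,\|u\|$ on the middle interval.
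\end{Lemma}
\begin{proof}
Assume $\|u\|=1$. The entire function $F(w)=n^{-1/2}e^{-i\pi w}u(e^{2\pi iw/n})$ satisfies $|F(w)|\le e^{\pi|\operatorname{Im}w|}$. Let $\Lambda=\lambda^2$ for an integer $\lambda\ge m$, and consider the strip $|\operatorname{Im}w|\le\lambda T$. For each of the given zeros $a$, divide $F$ by $\tanh(\pi(w-a)/(4\lambda T))$. This factor vanishes in the strip only at $a$ and has modulus one on its boundary. The maximum principle for bounded functions on a strip gives, for real $w$,
\[
\log|F(w)|\le\pi\lambda T-\sum_ag\Big(\frac{|w-a|}{\lambda T}\Big),\qquad g(s)=\log\coth\frac{\pi s}4.
\]
The function $g$ is positive and decreasing, and $\int_0^\infty g=\pi/2$. If $w$ is in the middle interval, the zeros in the $j$th interval on either side are within distance $(j+1)T$. So the sum is at least
\[
2(1+1/m)\lambda T\int_{2/\lambda}^{\lambda}g(s)\,ds.
\]
For $\lambda$ large in terms of $m$, this is at least $\pi\lambda T(1+1/(2m))\ge\pi\lambda T+T$.
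\end{proof}

\begin{Example}\label{ex}\normalfont
Fix $m\ge2$, take $\Lambda$ from Lemma~\ref{lem:zeros}, and let $T$ be a positive multiple of $m$. Put
\[
b=2m\Lambda,\qquad w_0=mb^2T,\qquad k=(1+1/m)w_0=(m+1)b^2T,
\]
and let $n\ge2k$. Identify $w\in[0,w_0)$ with $e^{2\pi iw/n}$. These points lie on an arc shorter than a semicircle. Divide $[0,w_0)$ into $b$ \emph{periods} of length $mbT$. The first $bT$ units of a period form its \emph{core}, which is divided into $b$ \emph{cells} of length $T$.

For $c=1,\dots,m$, choose a set $\mathcal S_c$ consisting of $(1+1/m)T$ points from every cell. Take these sets to be disjoint. Their union has $(1+1/m)mbT$ points in every period and $k$ points in total.

The multiples of $1/2$ correspond to $2n$th roots of unity. Let $N$ consist of those in cells that have at least $\Lambda$ cells of the same core on each side. Let $O$ consist of those outside the cores, in periods that have at least $\Lambda$ periods on each side. Then $N\cap O=\emptyset$ and
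\[
m|N|=2w_0(1-1/m),\qquad|O|=2w_0(1-1/m)^2.
\]
Split each set into $m$ equal classes $N_a$ and $O_a$, $0\le a<m$, according to $2w\bmod m$.

The output channels are $0$ and the pairs $(c,a)$. The input channels are $c$ and $a'$. Here $1\le c\le m$ and $1\le a<m$, so $p=m^2-m+1$ and $q=2m-1$. Define two signals by
\[
f_t[0,c]=\sum_{z\in\mathcal S_c}z^t,\qquad\eta_t[0,a']=\sum_{z\in O_a}z^t,\qquad\eta_t[(c,a),c]=\sum_{z\in N_a}z^t,
\]
with all other entries zero. Let $C_f$ and $C_\eta$ be their block Hankel matrices, and put $C=MC_f+C_\eta$. The number of exponential terms in $\eta$ is $r=(1-1/m)(|O|+m|N|)$. It satisfies
\begin{equation}\label{eq:r}
4k(1-4/m)\le4k(1-1/m)^4<r\le4k.
\end{equation}
\end{Example}

\begin{Lemma}\label{lem:tail}
In Example~\ref{ex}, $\|C-C_{(k)}\|_F\le5kne^{-T}$ for all sufficiently large $M$.
\end{Lemma}
\begin{proof}
The bilinear form of $C_f$ is $\sum_c\sum_{z\in\mathcal S_c}v_0(z)u_c(z)$, where $v$ and $u$ are vector polynomials of degree below $n$. The $k\le n$ points are distinct, so $\rank C_f=k$. Its left kernel consists of the $v$ for which $v_0$ vanishes on $\bigcup_c\mathcal S_c$. Its right kernel consists of the $u$ for which each $u_c$ vanishes on $\mathcal S_c$.

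Apply Lemma~\ref{lem:zeros} to $v_0$ with the periods as intervals, and to $u_c$ with the cells as intervals. On the two kernels we get
\[
|v_0(z)|\le e^{-T}\sqrt n\,\|v\|\quad(z\in O),\qquad|u_c(z)|\le e^{-T}\sqrt n\,\|u\|\quad(z\in N).
\]
Each of the $r$ rank-one terms of $C_\eta$ contains one of these factors. Its restriction to the two kernels therefore has norm at most $ne^{-T}$. In orthonormal bases adapted to the kernels,
\[
C=\begin{bmatrix}M\Sigma+B_{11}&B_{12}\\B_{21}&B_{22}\end{bmatrix},\qquad\|B_{22}\|_F\le4kne^{-T},
\]
with $\Sigma\in\CC^{k\times k}$ invertible. Replacing $B_{22}$ by $B_{21}(M\Sigma+B_{11})^{-1}B_{12}$ gives a matrix of rank $k$. This replacement block tends to zero as $M\to\infty$.
\end{proof}

\begin{Lemma}\label{lem:far}
In Example~\ref{ex}, for every $M$, every block Hankel matrix $\hat C$ with $\rank\hat C<r-k$ satisfies $\|C-\hat C\|_2\ge n/(240k^4)$.
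\end{Lemma}
\begin{proof}
Put $\omega(z)=z^{2n}-1$. For distinct roots $x,y$ of $\omega$, put $F_{xy}=\omega/((z-x)(z-y))$. For a block Hankel matrix $\Delta$, let $\ell_\Delta$ be the linear map sending $z^t$ to its $t$th sample. We define an $r\times r$ test matrix $\mathcal T(\Delta)$. Its rows and columns are pairs consisting of a point and a channel:
\[
\begin{array}{lll}
\text{rows:}&(x,0),\ x\in O\setminus O_0,&\quad(x,(c,a)),\ x\in N_0;\\
\text{columns:}&(y,a'),\ y\in O_0,&\quad(y,c),\ y\in N\setminus N_0.
\end{array}
\]
Each entry is the entry of $\ell_\Delta(F_{xy})$ in the indicated channels. We prove three properties of this linear map.

\emph{It does not increase rank.} The row points and the column points form disjoint sets, each with at most $2w_0\le n$ elements. Extend them to a partition of the roots of $\omega$ into two sets of size $n$, with node polynomials $\omega_1$ and $\omega_2$. Then $F_{xy}=\frac{\omega_1}{z-x}\cdot\frac{\omega_2}{z-y}$, and both factors have degree $n-1$. So $\mathcal T(\Delta)=V_1^T\Delta V_2$ for fixed matrices $V_1,V_2$.

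\emph{It is bounded.} If $x^n=-y^n$, then $F_{xy}=\frac{z^n-x^n}{z-x}\cdot\frac{z^n-y^n}{z-y}$. Both factors have norm $\sqrt n$, so $\|\ell_\Delta(F_{xy})\|_2\le n\|\Delta\|_2$. If $x^n=y^n$, let $\zeta$ be a root of $\omega$ adjacent to $x$. Then
\[
(x-y)F_{xy}=(x-\zeta)F_{x\zeta}+(\zeta-y)F_{\zeta y},
\]
with $|x-\zeta|\le|x-y|$ and $|\zeta-y|\le2|x-y|$. Hence every entry of $\mathcal T(\Delta)$ has modulus at most $3n\|\Delta\|_2$, and
\begin{equation}\label{eq:Tup}
\|\mathcal T(\Delta)\|_2\le12kn\|\Delta\|_2.
\end{equation}

\emph{It detects the weak signals.} The polynomial $F_{xy}$ vanishes at every root of $\omega$ except $x$ and $y$. There it takes the values $\omega'(x)/(x-y)$ and $\omega'(y)/(y-x)$. After permutations and unimodular scalings, $\mathcal T(C_\eta)$ is therefore $2n$ times a direct sum of square Cauchy matrices $(1/(x_i-y_j))$. Their point sets are $(O_a,O_0)$ and $(N_0,N_a)$.

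By Cauchy's formula, the entries of the inverse of such a matrix have moduli
\[
\frac1{|x_i-y_j|}\cdot\frac{\prod_l|x_i-y_l|}{\prod_{l\ne i}|x_i-x_l|}\cdot\frac{\prod_l|y_j-x_l|}{\prod_{l\ne j}|y_j-y_l|}.
\]
The two point sets interlace on an arc shorter than a semicircle. In the middle factor, pair each $x_l\ne x_i$ with its neighboring $y$ on the side facing $x_i$. Each paired ratio is at most one. One distance remains in the numerator, and it is at most $2\pi k/n$. The last factor is bounded in the same way, and $|x_i-y_j|\ge2/n$. So the entries of the inverse are at most $2\pi^2k^2/n$. The Cauchy matrices have order at most $2k$, whence
\begin{equation}\label{eq:Tlow}
\sigma_r(\mathcal T(C_\eta))\ge\frac{n^2}{2\pi^2k^3}\ge\frac{n^2}{20k^3}.
\end{equation}

Finally, $\mathcal T(C_\eta)-\mathcal T(C-\hat C)=\mathcal T(\hat C-MC_f)$ has rank below $r$. So $\|\mathcal T(C-\hat C)\|_2\ge\sigma_r(\mathcal T(C_\eta))$, and the claim follows from \eqref{eq:Tup} and \eqref{eq:Tlow}.
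\end{proof}

\begin{Theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there are $c>0$ and integers $p,q,k_0$ with the following property. For all $k\ge k_0$ and $n\ge2k$, there is a block Hankel matrix $C$ as in \eqref{eq:C} such that every block Hankel matrix $\hat C$ of rank at most $(3-\delta)k$ satisfies
\[
\|C-\hat C\|_2\ge e^{ck}\,\|C-C_{(k)}\|_F>0.
\]
\end{Theorem}
\begin{proof}
Take $m=\lceil32/\delta\rceil$. Let $T$ be the largest multiple of $m$ for which $k'=(m+1)b^2T\le k$. Use Example~\ref{ex} with $k'$ in place of $k$ and with $M$ large. As $k\to\infty$ we have $k'/k\to1$. So for large $k$, \eqref{eq:r} gives
\[
r-k'>(3-\delta/2)k'\ge(3-\delta)k.
\]
Lemmas~\ref{lem:tail} and~\ref{lem:far} now give $\|C-C_{(k)}\|_F\le5kne^{-T}$ and $\|C-\hat C\|_2\ge n/(240k^4)$. The second bound also shows that $\rank C>k$. The ratio of the two errors is at least $e^T/(1200k^5)$. For large $k$ we have $T\ge k/(2(m+1)b^2)$, so $c=1/(4(m+1)b^2)$ works.
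\end{proof}

Since $\|\cdot\|_2\le\|\cdot\|_F$, the exponential loss holds in both norms. It does not diminish as the length $n$ grows.

\section{Conclusions}\label{sec:concl}
For complex block Hankel matrices with equally many block rows and block columns, we have determined what a small TTLS correction at rank $k$ certifies. It certifies a structured approximation of rank $3k$ with a polynomial loss, and one of rank $6k$ with a constant loss in the spectral norm. No rank factor below three gives even a subexponential loss in $k$ for all block sizes.

Several questions remain open. The smallest rank factor that gives a constant spectral loss lies between three and six, and we have not located it. We have not determined the threshold for each fixed block size, or the best polynomial in Theorem~\ref{thm:three}. Our algorithm also reads all the data and assumes exact arithmetic. A numerically stable version, and a sublinear version in the sampling model of \cite{ZWX22}, would both be useful.

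\end{document}
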